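\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the conjugacy theorem for integral functionals on continuous functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perkki\"o characterized the convex integral functionals on continuous functions for which Rockafellar's conjugate formula holds. We give a short and elementary proof of this theorem in its full generality. Sufficiency comes from mixing two functions, and necessity from changing one function at one point.
\end{abstract}

\section{Introduction}

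Throughout, $T$ is a locally compact, $\sigma$-compact Hausdorff space and $\mu$ is a regular Borel measure on $T$. Regularity includes finiteness on compact sets. We write $C$ for the continuous functions $y:T\to\R^d$ vanishing at infinity, with the supremum norm, and $M$ for its dual, the finite regular $\R^d$-valued measures. For $\theta\in M$ and any bounded Borel function $w:T\to\R^d$, we put
\[
\langle w,\theta\rangle:=\int w\,d\theta .
\]

Rockafellar \cite[Theorem~5]{roc71} found conditions under which the conjugate of a convex integral functional on $C$ is a sum of two integrals, one for the absolutely continuous part of the measure and one for its singular part. Perkki\"o \cite[Theorem~5]{per17} determined exactly when this happens. The purpose of this article is to simplify the proof of the latter theorem.

The original proof starts from a formula for support functions, obtained from the interchange rule on decomposable spaces and the theorems of Lusin and Michael. It combines this formula with \cite[Theorem~4]{roc71} by applying Fenchel duality twice. It then removes an interiority assumption by regularizing the integrand and using the Krein--\v Smulian theorem. The more direct argument of \cite[Theorem~3]{per14} needs stronger hypotheses. The shortest route we know of is the one taken for c\`adl\`ag functions in \cite[Section~3]{pt18}. It leaves the main work to the interchange theorem of Bouchitt\'e and Valadier \cite[Theorem~1]{bv88}, which rests on essential suprema of set-valued mappings and on pasting finite families of functions by partitions of unity; see also \cite{am03}.

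Our proof quotes no interchange rule, selection theorem or conjugate formula for integral functionals. It has two main steps. First, mixing just two functions shows that the integrands along a minimizing sequence form a Cauchy sequence in $L^1$. Its limit is the pointwise infimum, and this gives the conjugate formula with no regularization. Second, Fenchel's inequality for a function altered at a single point gives the necessity. Apart from basic measure theory and finite-dimensional convexity, we use only Urysohn's lemma, finite partitions of unity (in the appendix), and the separation and biconjugate theorems.

Section~\ref{sec:int} proves the interchange rule that we need. Section~\ref{sec:isc} rewrites the two conditions of Perkki\"o as one pointwise condition, and Section~\ref{sec:main} proves the main theorem.

\section{Minimization over stable sets of continuous functions}\label{sec:int}

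Let $\Phi$ be the set of continuous functions from $T$ to $[0,1]$. A nonempty set $Y\subseteq C$ is {\em stable} if
\[
(1-\phi)y+\phi z\in Y\qquad\forall y,z\in Y,\ \phi\in\Phi .
\]
In that case $Y$ and the sets $Y_t:=\{y_t\mid y\in Y\}$ are convex. For a family $(k_t)_{t\in T}$ of functions on $\R^d$, we abbreviate $t\mapsto k_t(y_t)$ to $k(y)$ and $t\mapsto\inf_vk_t(v)$ to $\inf k$. As usual, $\dom k_t:=\{v\mid k_t(v)<\infty\}$.

Let $\lambda$ be a regular measure on $T$. It is $\sigma$-finite, so every Borel set is the union of a $\sigma$-compact set and a null set. This has two consequences.
\begin{itemize}
\item[(R1)] The union of a family of open sets is covered, up to a null set, by a countable subfamily.
\item[(R2)] $\sup_{\phi\in\Phi}\int\phi u\,d\lambda=\int u^+d\lambda$ for every $u\in L^1(\lambda)$.
\end{itemize}
For (R2), take compact sets $K_0\subseteq\{u\le0\}$ and $K_1\subseteq\{u>0\}$ such that $|u|$ has a small integral outside $K_0\cup K_1$. Then take, by Urysohn's lemma, $\phi=0$ on $K_0$ and $\phi=1$ on $K_1$.

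The next result is a version of \cite[Theorem~1]{bv88}. Stability is a two-function form of the PCU-stability used there, and the last two paragraphs of the proof adapt the density argument of that paper. The simplification lies in the estimate \eqref{eq:key}.

\begin{theorem}\label{thm:int}
Let $\lambda$ be a regular measure, let $Y\subseteq C$ be stable, and let $k_t$, $t\in T$, be proper convex functions on $\R^d$ with $\inf k$ measurable. If $k(y)\in L^1(\lambda)$ for all $y\in Y$ and $\cl Y_t=\cl\dom k_t$ for all $t$, then
\[
\inf_{y\in Y}\int k(y)\,d\lambda=\int\inf k\,d\lambda .
\]
\end{theorem}

\begin{proof}
Let $m$ be the left side. Clearly $m\ge\int\inf k\,d\lambda$, so we may assume that $m$ is finite. For $y,z\in Y$ and $\phi\in\Phi$, stability and convexity give
\[
m\le\int k\big((1-\phi)y+\phi z\big)\,d\lambda\le\int k(y)\,d\lambda-\int\phi\,[k(y)-k(z)]\,d\lambda .
\]
Hence, by (R2),
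\begin{equation}\label{eq:key}
\int[k(y)-k(z)]^+d\lambda\le\int k(y)\,d\lambda-m\qquad\forall y,z\in Y.
\end{equation}
Choose $y^n\in Y$ with $\epsilon_n:=\int k(y^n)\,d\lambda-m\to0$. By \eqref{eq:key}, $\|k(y^n)-k(y^j)\|_{L^1}\le\epsilon_n+\epsilon_j$, so $k(y^n)$ converges in $L^1(\lambda)$ to some $g$ with $\int g\,d\lambda=m$. Putting $y=y^n$ in \eqref{eq:key} and passing to the limit, we get $g\le k(z)$ a.e.\ for each $z\in Y$. It remains to show that $g\le\inf k$ a.e.

Apply (R1) to the family $\{y^{-1}(B)\mid y\in Y\}$, for each $B$ in a countable base of $\R^d$. We obtain a countable set $Z\subseteq Y$ such that, for a.e.\ $t$, every $B$ that meets $Y_t$ also meets $Z_t$. Thus, for a.e.\ $t$,
\[
\cl Z_t=\cl\dom k_t\qquad\text{and}\qquad g_t\le k_t\ \text{ on }Z_t .
\]

Fix such a $t$ and a real $c>\inf k_t$. A convex function on $\R^d$ that takes a value below $c$ does so at a relative interior point of its domain, and at such a point it is continuous relative to the affine hull of the domain \cite[Corollary~7.3.1 and Theorem~10.1]{roc70}. So $k_t<c$ on a nonempty relatively open subset of $\cl\dom k_t$. This subset meets $Z_t$, whence $g_t<c$. Therefore $g_t\le\inf k_t$.
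\end{proof}

\section{Inner semicontinuity and pointwise density}\label{sec:isc}

For a set-valued mapping $S$ from $T$ to $\R^d$, let $S^{-1}(O):=\{t\mid S_t\cap O\ne\emptyset\}$. The mapping is {\em inner semicontinuous (isc)} if $S^{-1}(O)$ is open for every open $O$, and {\em measurable} if these sets are Borel. Replacing $S_t$ by its closure affects neither property. We write $C(S)$ for the set of $y\in C$ with $y_t\in S_t$ for all $t$. For a set $A$, the indicator $\delta_A$ equals $0$ on $A$ and $+\infty$ elsewhere. For $A\subseteq\R^d$, we put $\sigma_A(x):=\sup_{v\in A}v\cdot x$.

\begin{lemma}\label{lem:dense}
Let $S$ be closed convex-valued and let $Y\subseteq C(S)$ be stable. Then $\cl Y_t=S_t$ for all $t$ if and only if $S$ is isc and $\cl Y=C(S)$.
\end{lemma}

\begin{proof}
Assume that $\cl Y_t=S_t$ for all $t$. For open $O$ we have $S^{-1}(O)=\bigcup_{y\in Y}y^{-1}(O)$, so $S$ is isc. Let $\theta\in M$ and $x:=d\theta/d|\theta|$. Since $S$ is measurable, so is $\sigma_S(x)$ \cite[Chapter~14]{rw98}. Theorem~\ref{thm:int}, with $\lambda=|\theta|$ and $k_t(v)=\delta_{S_t}(v)-v\cdot x_t$, gives
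\[
\sup_{y\in Y}\langle y,\theta\rangle=\int\sigma_S(x)\,d|\theta|\ge\langle z,\theta\rangle\qquad\forall z\in C(S).
\]
By the separation theorem, $C(S)\subseteq\cl Y$. Equality holds because $C(S)$ is closed.

Conversely, if $S$ is isc, then $C(S)_t$ is dense in $S_t$. This classical fact is Lemma~\ref{lem:mic} in the appendix. If also $\cl Y=C(S)$, then $Y_t$ is dense in $C(S)_t$, and hence in $S_t$.
\end{proof}

\section{Conjugates of integral functionals}\label{sec:main}

Let $h$ be a {\em convex normal integrand}: each $h_t$ is a lower semicontinuous (lsc) proper convex function on $\R^d$, and $t\mapsto\epi h_t$ is measurable. Put $D_t:=\cl\dom h_t$ and
\begin{align*}
I_h(w)&:=\int h(w)\,d\mu,\\
J_{h^*}(\theta)&:=\int h^*(d\theta^a/d\mu)\,d\mu+\int(h^*)^\infty(d\theta^s/d|\theta^s|)\,d|\theta^s| .
\end{align*}
Here $\theta=\theta^a+\theta^s$ is the Lebesgue decomposition of $\theta\in M$ with respect to $\mu$, and $h_t^*(x):=\sup_v\{v\cdot x-h_t(v)\}$. The recession function $(h_t^*)^\infty$ of $h_t^*$ equals $\sigma_{D_t}$ \cite[Theorem~13.3]{roc70}. All three integrands are measurable \cite[Chapter~14]{rw98}, and $\infty-\infty$ is read as $+\infty$. A functional is {\em proper} if it is finite somewhere and never equals $-\infty$.

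We are concerned with the following functional on $C$ and its domain:
\[
F:=I_h+\delta_{C(D)},\qquad Y:=\dom F=\dom I_h\cap C(D).
\]
Its conjugate is $F^*(\theta):=\sup_{y\in C}\{\langle y,\theta\rangle-F(y)\}$. We write $\partial$ for the subdifferential and $N_{D_t}:=\partial\delta_{D_t}$ for the normal cone.

The equivalence of (a) and (c) below, together with \eqref{eq:sd}, is \cite[Theorem~5]{per17}. Conditions close to (b) appear in \cite[Proposition~6]{bv88}, \cite[Theorem~7]{per17} and \cite[Assumption~1]{pt18}. The auxiliary integrand $k$ in the proof is taken from the proof of \cite[Theorem~3]{per14}, which follows \cite{bv88}.

\begin{theorem}\label{thm:main}
If $F$ and $J_{h^*}$ are proper, the following are equivalent:
\begin{itemize}
\item[(a)] $F$ and $J_{h^*}$ are conjugates of each other;
\item[(b)] $\cl Y_t=D_t$ for every $t\in T$;
\item[(c)] $\dom h$ is isc and $C(D)=\cl(\dom I_h\cap C(D))$.
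\end{itemize}
When they hold and $y\in C(D)$, we have $\theta\in\partial F(y)$ if and only if
\begin{equation}\label{eq:sd}
d\theta^a/d\mu\in\partial h(y)\quad\mu\text{-a.e.},\qquad
d\theta^s/d|\theta^s|\in N_D(y)\quad|\theta^s|\text{-a.e.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bar y\in Y$ and $\bar\theta\in\dom J_{h^*}$, and let $\bar x:=d\bar\theta^a/d\mu$. Then $\bar x$ and $h^*(\bar x)$ are $\mu$-integrable, and
\begin{equation}\label{eq:lb}
h_t(v)\ge v\cdot\bar x_t-h_t^*(\bar x_t).
\end{equation}
Since $C(D)$ is closed, Fatou's lemma shows that the proper convex function $F$ is lsc. Hence $F^{**}=F$ \cite[Theorem~5]{roc74}, and (a) just means that $F^*=J_{h^*}$. By convexity of $h_t$ and $D_t$, the set $Y$ is stable. So (b) and (c) are equivalent by Lemma~\ref{lem:dense}.

Given $\theta\in M$, choose a Borel set $E$ with $\mu(E)=|\theta^s|(T\setminus E)=0$, and put
\[
\lambda:=\mu+|\theta^s|,\qquad x:=\frac{d\theta}{d\lambda},\qquad
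k_t(v):=\begin{cases}h_t(v)-v\cdot x_t&\text{if }t\notin E,\\ \delta_{D_t}(v)-v\cdot x_t&\text{if }t\in E.\end{cases}
\]
Then $\lambda$ is regular, $\cl\dom k_t=D_t$, and $k(y)\in L^1(\lambda)$ for $y\in Y$. Moreover, $x=d\theta^a/d\mu$ $\mu$-a.e.\ and $x=d\theta^s/d|\theta^s|$ $|\theta^s|$-a.e. So, for every bounded Borel $w$ with $w_t\in D_t$ for all $t$, the definitions read
\begin{equation}\label{eq:k}
I_h(w)-\langle w,\theta\rangle=\int k(w)\,d\lambda,\qquad J_{h^*}(\theta)=-\int\inf k\,d\lambda .
\end{equation}
Both $k(w)$ and $-\inf k$ have integrable minorants, by \eqref{eq:lb} and by $\inf k\le k(\bar y)$. We may therefore add the two identities:
\begin{equation}\label{eq:gap}
I_h(w)+J_{h^*}(\theta)-\langle w,\theta\rangle=\int[k(w)-\inf k]\,d\lambda\ge0 .
\end{equation}

Assume (b). By \eqref{eq:k} and Theorem~\ref{thm:int},
\[
F^*(\theta)=-\inf_{y\in Y}\int k(y)\,d\lambda=-\int\inf k\,d\lambda=J_{h^*}(\theta),
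\]
which is (a).

Assume (a), and let $t\in T$ and $v\in\dom h_t$. Let $w$ equal $v$ at $t$ and $\bar y$ elsewhere. Then $I_h(w)$ is finite, because $\mu(\{t\})<\infty$. Let $e_t$ be the unit mass at $t$. For every $a\in\R^d$, \eqref{eq:gap} gives
\[
a\cdot v+\langle w,\bar\theta\rangle-I_h(w)\le J_{h^*}(\bar\theta+ae_t)=F^*(\bar\theta+ae_t)\le F^*(\bar\theta)+\sigma_{Y_t}(a),
\]
where $F^*(\bar\theta)=J_{h^*}(\bar\theta)$ is finite. Replacing $a$ by $na$, dividing by $n$ and letting $n\to\infty$, we get $a\cdot v\le\sigma_{Y_t}(a)$ for all $a$. Since $Y_t$ is convex, $v\in\cl Y_t$. Thus $\dom h_t\subseteq\cl Y_t\subseteq D_t$, which gives (b).

Finally, assume (a) and let $y\in C(D)$. The relation $\theta\in\partial F(y)$ means that $I_h(y)+J_{h^*}(\theta)=\langle y,\theta\rangle$. By \eqref{eq:gap}, this holds if and only if $y_t$ minimizes $k_t$ for $\lambda$-a.e.\ $t$. Minimality means $x_t\in\partial h_t(y_t)$ for $t\notin E$ and $x_t\in N_{D_t}(y_t)$ for $t\in E$. This is \eqref{eq:sd}.
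\end{proof}

\begin{remark}
Outside $C(D)$, the subdifferential of $F$ is empty. The requirement $y\in C(D)$ is left implicit in \cite[Theorem~5]{per17}, and it does not follow from \eqref{eq:sd}. For example, take the Lebesgue measure on $[0,1]$, $h_0=\delta_{\{0\}}$, $h_t=0$ for $t>0$, $y\equiv1$ and $\theta=0$. The strict positivity of $\mu$ assumed in \cite{per17} was not needed above.
\end{remark}

The companion result \cite[Corollary~6]{per17}, which concerns $I_h$ itself as a functional on $C$, follows by the same scaling argument.

\begin{corollary}
Let $I_h$ and $J_{h^*}$ be proper. They are conjugates of each other exactly when $\dom h$ is isc and $C(D)=\cl\dom I_h$. In that case \eqref{eq:sd} characterizes $\theta\in\partial I_h(y)$ for every $y\in C$.
\end{corollary}

\begin{proof}
For the equivalence, it suffices to show that each side implies $\dom I_h\subseteq C(D)$, since then $I_h=F$ and Theorem~\ref{thm:main} applies. This is obvious if $C(D)=\cl\dom I_h$. Suppose instead that $I_h^*=J_{h^*}$, and let $y\in\dom I_h$ and $t\in T$. If $\mu(\{t\})>0$, then $y_t\in\dom h_t$. If $\mu(\{t\})=0$, take $\bar\theta\in\dom J_{h^*}$. Then $J_{h^*}(\bar\theta^a)$ is finite and, for all $b\in\R^d$,
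\[
b\cdot y_t+\langle y,\bar\theta^a\rangle-I_h(y)\le J_{h^*}(\bar\theta^a+be_t)=J_{h^*}(\bar\theta^a)+\sigma_{D_t}(b).
\]
Scaling $b$ as before gives $y_t\in D_t$.

For the last claim, fix $\bar y\in\dom I_h$. Both $\theta\in\partial I_h(y)$ and \eqref{eq:sd} force $y\in\dom I_h\subseteq C(D)$, the latter because it gives $h(y)\le h(\bar y)+(y-\bar y)\cdot d\theta^a/d\mu$ $\mu$-a.e. So Theorem~\ref{thm:main} applies again.
\end{proof}

\section{Appendix}

The lemma below is a well-known consequence of Michael's selection theorem \cite[Theorem~3.2$''$]{mic56}. To keep the article self-contained, we prove it by running Michael's iteration on a compact neighborhood.

\begin{lemma}\label{lem:mic}
If $S$ is isc and closed convex-valued with $C(S)\ne\emptyset$, then $C(S)_t$ is dense in $S_t$ for every $t$.
\end{lemma}

\begin{proof}
By inner semicontinuity, all sets of the form $\{s\mid\dist(a,S_s)<r\}$ are open. Given $v\in S_t$ and $\epsilon>0$, choose a compact neighborhood $K$ of $t$ on which $\dist(v,S_s)<\epsilon$.

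Suppose that $u:K\to\R^d$ is continuous and $\dist(u_s,S_s)<r$ on $K$. The relatively open sets
\[
O_a:=\{s\in K\mid |a-u_s|<r,\ \dist(a,S_s)<r/2\},\qquad a\in\R^d,
\]
cover $K$. Take a finite subcover $(O_{a_i})$ and a subordinate partition of unity $(\phi^i)$ on $K$. By convexity, $u':=\sum_i\phi^ia_i$ satisfies $|u'_s-u_s|<r$ and $\dist(u'_s,S_s)<r/2$ on $K$.

Iterating from the constant function $v$ and $r=\epsilon$, we obtain as a uniform limit a continuous $u$ with $u_s\in S_s$ on $K$ and $|u_t-v|\le2\epsilon$. Take $\bar y\in C(S)$ and $\phi\in\Phi$ with $\phi_t=1$ and with support in the interior of $K$. Then $(1-\phi)\bar y+\phi u$, with $\phi u$ extended by zero, belongs to $C(S)$ and takes the value $u_t$ at $t$.
\end{proof}

\end{document}
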